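# Thompson Sampling Is Polynomially Suboptimal for Cascading Bandits with Long Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We study CTS, the Thompson sampling algorithm with Beta-Bernoulli updates, for cascading bandits with $L$ items, lists of length $K$ and horizon $T$. Zhong, Cheung and Tan left its problem-independent regret open. First, we prove the upper bound
$$O\Big(\sqrt{(L-K)T\log(eL/\min\{K,L-K\})}+L\log^2T\Big)$$
for every order of display. Next, as our main result, we show that for long lists CTS misses the minimax regret by a polynomial factor. When $K=L-1$ and $T=L^2$, its worst-case regret is $L^{1+o(1)}$. An Upper Confidence Bound (UCB) algorithm has regret $\tilde O(\sqrt L)$ on every instance, and logarithmic regret on the instance that defeats CTS. The construction also applies to multiple-play Thompson sampling with semi-bandit feedback, so the failure occurs even on a uniform matroid with linear rewards. Finally, for $K\le L/2$ and large $T$, we show that the worst-case regret of CTS is $\Theta(\sqrt{LT\log(eL/K)})$.

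## 1. Introduction

A recommender system has to decide which $K$ of its $L$ items to show, and it learns about them only from users' clicks. In the cascade model (Craswell et al., 2008), a user reads the list from the top and leaves after her first click. The system therefore learns nothing about the items below that click. In the cascading bandit problem (Kveton et al., 2015; Combes et al., 2015), the click probabilities are unknown, and the agent wants as many clicks as possible over $T$ steps.

Zhong, Cheung and Tan (2021) analyze Thompson sampling (TS) for this problem. For the Beta-Bernoulli algorithm CTS, they prove a problem-dependent bound and ask for a problem-independent one. For a Gaussian algorithm, TS-Cascade, they prove the problem-independent bound $\tilde O(\sqrt{KLT})$. CTS outperforms both tabular UCB algorithms in all their experiments, so one might expect its guarantee to be improvable to the minimax rate. We show that this is impossible.

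**Main Contributions.** First, we answer the open question with an upper bound of order $\sqrt{(L-K)T}+L$, up to logarithmic factors (Theorem 3.1). The analysis of Zhong et al. needs the list to be sorted by the Thompson samples, while ours allows any order.

Our main contribution is a lower bound for long lists (Theorem 4.1). Let $\rho=L/(L-K)$ be large. We give an instance on which, after $L^2/(L-K)$ steps, the regret of CTS is still within a factor $\rho^{\varepsilon}$ of the regret of always showing the worst list. At that horizon, Theorem 3.1 is tight up to $\rho^\varepsilon$ and logarithmic factors. CTS is then worse than a UCB algorithm by a factor of about $\sqrt\rho$ in the worst case, and by a factor of about $\rho$ on this instance.

Finally, for $K\le L/2$, we show that the leading term of Theorem 3.1 is tight up to a constant, including its logarithm (Theorem 5.1).

**Literature Review.** Vial et al. (2022) show that the minimax regret of cascading bandits is $\tilde\Theta(\sqrt{LT})$ when $L/K$ is an integer that is at least $4$. They single out the regime $K\to L$ and conjecture the lower bound $\Omega(\sqrt{(L-K)T})$ there. Our results show that CTS nearly suffers this rate at some horizons, whereas UCB does not. For $K=1$, worst-case analyses with Beta posteriors are given by Agrawal and Goyal (2017) and Jin et al. (2023). Huang et al. (2026) study the worst-case regret of Gaussian TS in sleeping semi-bandits.

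On the one hand, TS is known to fail when several samples must be large at once. Wang and Chen (2018) and Zhang and Combes (2021) obtain exponential lower bounds in this way, using product rewards or two disjoint paths. On the other hand, one large sample suffices to bring an item into a top-$K$ set. Komiyama et al. (2015) prove that TS is asymptotically optimal for top-$K$ sets with semi-bandit feedback. Such action sets are regarded as benign in finite time as well (see Zhang and Combes, 2024). The closest observation to ours is an experiment of Hüyük and Tekin (2019) on a *conjunctive* cascade with many good items and one bad item, in which CTS does not uniformly beat UCB. We know of no earlier proof of a polynomial separation for top-$K$ sets.

We use three earlier ideas. Lemma 3.2 adapts the posterior-odds inequality of Agrawal and Goyal (2017), which Zhong et al. carried over to cascades. Click probabilities of order $1/K$ appear in the lower bounds of Zhong et al. and Vial et al. The change of measure that makes an optimal item look bad goes back to Lai and Robbins (1985), and Fan and Glynn (2021) use it to derive heavy regret tails for a fixed number of arms.

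**Outline.** Section 2 describes the model. Section 3 presents CTS and the upper bound. Sections 4 and 5 prove the lower bounds, and Section 6 concludes. Several lemmas are proved in Appendix B.

## 2. Problem Setup

Let $1\le K<L$, and write
$$M=L-K,\qquad \rho=L/M,\qquad \kappa=\min\{K,M\}.$$
Item $i\in[L]$ has an unknown click probability $w(i)$. At step $t$ the agent displays an ordered list $S_t$ of $K$ distinct items. The user examines them in order, clicks on item $i$ independently with probability $w(i)$, and stops at her first click. The agent observes the outcomes of the examined items.

The expected reward of a list is $r(S)=1-\prod_{i\in S}(1-w(i))$. We label the items so that $w(1)\ge\dots\ge w(L)$, put $S^*=[K]$, and define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[r(S^*)-r(S_t)\big].$$
Whatever the order, each item of $S$ is observed with probability at least
$$q(S)=\min_{i\in S}\prod_{l\in S\setminus\{i\}}(1-w(l)).$$

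We write $\Pr_t$ and $\mathbb E_t$ for conditioning on the history before step $t$. Let $I_t(i)$ indicate that item $i$ is observed at step $t$. Put $p_t(i)=\mathbb E_tI_t(i)$ and $N_t(i)=\sum_{t'<t}I_{t'}(i)$.

We draw the successive outcomes of each item in advance, and call this i.i.d. sequence its *tape*. Given the history, $I_t(i)$ depends only on the agent's fresh randomness and on the other tapes. Moreover, each count $n$ is incremented at most once. Hence, for nonnegative functions $f_n$ of the tape of $i$,
$$\mathbb E\Big[\sum_tp_t(i)f_{N_t(i)}\,\Big|\,\text{tape of }i\Big]\le\sum_{n\ge0}f_n.\tag{2.1}$$

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 3. The CTS Algorithm

**Algorithm 1 (CTS).** At each step $t$:

1. Let $s(i)$ be the number of clicks on item $i$ so far. Draw independent samples $\theta_t(i)\sim\mathrm{Beta}(1+s(i),\,1+N_t(i)-s(i))$.
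2. Display the $K$ items with the largest samples.
3. Update the counts of the observed items.

Zhong et al. display the items in descending order of their samples. We allow any *display rule* that depends on the history, the samples and independent randomness. All our bounds for CTS hold for every such rule.

**Theorem 3.1 (Problem-independent upper bound).** For all $\boldsymbol w\in[0,1]^L$ and $T\ge2$, CTS satisfies
$$\mathrm{Reg}(T)\le C\Big(\sqrt{MT\log(eL/\kappa)}+L\log^2T\Big).$$

*Table 1: Bounds on the worst-case regret. The conditions on $T$ are given in the respective theorems.*

| Algorithm/Setting | Reference | Bounds |
|---|---|---|
| TS-Cascade | Zhong et al. (2021) | $O(\sqrt{KLT}\log T+L\log^{5/2}T)$ |
| CascadeKL-UCB | Vial et al. (2022) | $\tilde O(\sqrt{LT})$ |
| Tuned CascadeKL-UCB, $K\ge 2L/3$ | Proposition 4.2 | $\tilde O(M\sqrt{T/L}+M)$ |
| CTS | Theorem 3.1 | $O(\sqrt{MT\log(eL/\kappa)}+L\log^2T)$ |
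| CTS, large $\rho$ | Theorem 4.1 | $\rho^{-\varepsilon}\min\{T/\rho,L\}$ (lower bound) |
| CTS, $K\le L/2$ | Theorem 5.1 | $\Omega(\sqrt{LT\log(eL/K)})$ (lower bound) |

We prove Theorem 3.1 from four lemmas, whose proofs are in Appendix B. Let $s_n$ be the number of ones among the first $n$ entries of the tape of item $i$. For $y\in(0,1)$, define the posterior tail and the posterior odds
$$G_{i,n}(y)=\Pr[\mathrm{Beta}(1+s_n,1+n-s_n)>y\mid s_n],\qquad Q_{i,n}(y)=\frac{1-G_{i,n}(y)}{G_{i,n}(y)}.$$
We write $G_t(i,y)$ and $Q_t(i,y)$ for their values at $n=N_t(i)$. Let $\mathcal A_t(y)$ be the event that fewer than $K$ samples exceed $y$.

**Lemma 3.2.** For every item $i$,
$$\mathbb E_t\big[q(S_t)\mathsf 1\{\mathcal A_t(y)\}\big]\le(1+Q_t(i,y))\,p_t(i),$$
$$\mathbb E_t\big[q(S_t)\mathsf 1\{\mathcal A_t(y),\ \theta_t(i)\le y\}\big]\le Q_t(i,y)\,p_t(i).$$

We control the odds through the likelihood ratios
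$$R_n(u,v)=\Big(\frac uv\Big)^{s_n}\Big(\frac{1-u}{1-v}\Big)^{n-s_n}.$$
The odds equal $\int_0^yf/\int_y^1f$, where $f(u)=u^{s_n}(1-u)^{n-s_n}$. For any interval $J\subset[y,1)$, the Cauchy–Schwarz inequality gives $1/\int_Jf\le|J|^{-2}\int_J1/f$. Therefore
$$Q_{i,n}(y)\le\frac1{|J|^2}\int_0^y\!\!\int_JR_n(u,v)\,dv\,du.\tag{3.1}$$
If the tape has mean $\mu$, a direct calculation gives
$$\mathbb ER_n(u,v)=\Big(1-\frac{(v-u)(\mu-v)}{v(1-v)}\Big)^n.\tag{3.2}$$

Let $\psi(V)=V\log(e+T/V)$. This function is increasing and subadditive.

**Lemma 3.3.** Let $0<y<w(i)<1$, $V\ge w(i)/(w(i)-y)^2$ and $D=\sum_{n\ge0}Q_{i,n}(y)$. Then
$$\mathbb ED^{1-\alpha}\le CV^{1-\alpha}/\alpha\quad\text{for }0<\alpha\le\tfrac12,\qquad\text{and}\qquad\mathbb E\min\{D,T\}\le C\psi(V).$$

**Lemma 3.4.** Let $x>0$, $z<1$, $w(i)\le z-x$ and $V\ge z/x^2$. Then
$$\mathbb E\sum_{t\le T}I_t(i)\mathsf 1\{\theta_t(i)>z\}\le11\psi(V).$$

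**Lemma 3.5.** Let $g(S)=\sum_{j\in S^*}w(j)-\sum_{i\in S}w(i)$. Then $r(S^*)-r(S)\le2q(S)g(S)$.

**Proof of Theorem 3.1.** The regret is continuous in $\boldsymbol w$ and is at most $T$. We may therefore assume that $\boldsymbol w\in(0,1)^L$ and $T\ge L$. Put $\bar w=w(K)$.

Pair each $i\in S\setminus S^*$ with a distinct $j\in S^*\setminus S$. Let $d(S,y)$ count the pairs with $w(i)\le y\le w(j)$. Then $d(S,y)\le\kappa$ and $g(S)=\int_0^1d(S,y)\,dy$.

**A single level.** Fix $y\ne\bar w$, and put $z=(y+\bar w)/2$ and $x=|y-\bar w|/2$. Every counted pair has $w(i)\le z-x$ and $w(j)\ge z+x$. On $\mathcal A_t(z)$, every undisplayed item has a sample of at most $z$. Off $\mathcal A_t(z)$, every displayed item has a sample above $z$. Thus
$$d(S_t,y)\le\sum_{j:\,w(j)\ge z+x}\mathsf 1\{\mathcal A_t(z),\theta_t(j)\le z\}+\sum_{i:\,w(i)\le z-x}\mathsf 1\{i\in S_t,\theta_t(i)>z\}.$$
Multiply by $q(S_t)$, sum over $t$ and take expectations. By Lemma 3.2 and (2.1), item $j$ contributes at most $\mathbb E\min\{T,\sum_nQ_{j,n}(z)\}$. Item $i$ contributes at most the sum in Lemma 3.4. Both $w(j)/(w(j)-z)^2$ and $z/x^2$ are at most $(\bar w+2x)/x^2$. Hence Lemmas 3.3 and 3.4 give
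$$\mathbb E\sum_{t\le T}q(S_t)d(S_t,y)\le CL\big[\psi(\bar w/x^2)+\psi(2/x)\big].\tag{3.3}$$

**Levels close to $\bar w$.** Define
$$\Lambda=\log(eL/\kappa),\quad \mathcal R=\sqrt{MT\Lambda},\quad h=1+K\bar w,\quad \gamma=\min\Big\{\frac{h^2\mathcal R}T,\frac h4\Big\},\quad x_0=\frac\gamma{4\kappa}.$$
The levels with $x\le x_0$ contribute at most $\gamma$ to $g(S)$. If $g(S)\ge2\gamma$, the remaining levels contribute at least half of $g(S)$. If $g(S)<2\gamma$, then
$$q(S)\le\exp\Big(1-\sum_{i\in S}w(i)\Big)\le e^{2-h+g(S)}\le e^{2-h/2},$$
so $q(S)g(S)\le2h^2e^{2-h/2}\mathcal R/T\le C\mathcal R/T$. By Lemma 3.5 and (3.3),
$$\mathrm{Reg}(T)\le C\mathcal R+CL\int_{x_0<x\le1/2}\Big[\psi\Big(\frac h{Kx^2}\Big)+\psi\Big(\frac2x\Big)\Big]dx.$$

**Summation over the levels.** Since $x_0\ge1/(16T^2)$, the second integrand contributes at most $CL\log^2T$. For the first, we use $\log(e+as^2)\le\log(e+a)+2\log s$ for $s\ge1$, together with $\kappa L\le2KM$. This gives
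$$L\int_{x_0}^\infty\psi\Big(\frac h{Kx^2}\Big)dx\le\frac{3Lh}{Kx_0}\log\Big(e+\frac{TKx_0^2}h\Big)\le\frac{24Mh}\gamma\log\Big(e+\frac{TK\gamma^2}{\kappa^2h}\Big).$$
If $\gamma=h/4$, this is at most $96M\log(e+T^3)$. Otherwise, since $KM\le\kappa L$, it is at most
$$\frac{24\mathcal R}{h\Lambda}\log\Big(e+\frac{h^3\Lambda L}\kappa\Big)\le C\mathcal R.\qquad\blacksquare$$

## 4. Lower bound on regret with long lists

**Theorem 4.1 (Long lists).** Let $0<\varepsilon\le1/10$ and $\eta=\varepsilon/16$. There is a number $\rho_0(\varepsilon)$ such that the following holds whenever $\rho\ge\rho_0(\varepsilon)$. On the instance
$$w(i)=\frac\eta L\quad(i\le K),\qquad w(i)=(1-\eta)\frac\eta L\quad(i>K),$$
CTS satisfies
$$\mathrm{Reg}(T)\ge\rho^{-\varepsilon}\min\{T/\rho,\ L\}\qquad\text{for all }T\ge L\log^2\rho.$$

No list loses more than $1/\rho$ per step on this instance. So for $L\log^2\rho\le T\le\rho L$, the regret of CTS is within a factor $\rho^\varepsilon$ of the largest possible. At $T=\lceil\rho L\rceil$, the lower bound is $\rho^{-\varepsilon}L$ and Theorem 3.1 gives $O(L\log^2L)$.

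To see that this loss can be avoided, consider CascadeKL-UCB (Kveton et al., 2015) with the fixed confidence level $\beta=\log(2LT^2)$. It displays the $K$ items with the largest indices
$$U_t(i)=\max\{u\in[0,1]:N_t(i)\,\mathrm{KL}(\hat w_t(i),u)\le\beta\}.$$
Here $\hat w_t(i)$ is the empirical mean, and $U_t(i)=1$ if $N_t(i)=0$. The following benchmark is a routine confidence-bound calculation (Appendix B.5).

**Proposition 4.2.** If $K\ge2L/3$, this algorithm has regret at most
$$CM\big(\sqrt{T/L}\,\log(LT)+\log^2(LT)\big)$$
on every instance. On the instance of Theorem 4.1, its regret is at most $CM\log(LT)/\varepsilon$.

For example, take $K=L-1$ and $T=\lceil L^a\rceil$. The worst-case regret of CTS is at least $L^{\min\{a-1,1\}-o(1)}$, while that of the UCB algorithm is at most $L^{(a-1)/2+o(1)}$. The separation is polynomial for every $1<a<3$.

The idea behind Theorem 4.1 is simplest when $K=L-1$. Let $\mu$ be the click probability of the optimal items. Each of them receives no click in its first $(\log L)/\mu$ observations with probability about $1/L$, and there are $L-1$ of them. The sample of such an item is near $\mu$ only about once in $L$ steps, so the item may stay excluded for about $L/\mu$ steps.

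The difficulty is that this item is also displayed whenever *another* item draws a smaller sample. Every additional $c(\log L)/\mu$ observations would cost a factor $L^{-c}$ in the bound. We must therefore count its observations with the correct leading constant.

### First step: construct instances

We prove the key estimate for a range of parameters. Let $0<\mu\le1/\log L$ and $\nu=(1-\eta)\mu$.

- In the *base instance*, the $K$ optimal items have mean $\mu$ and the other $M$ items have mean $\nu$.
- For $j\le K$, *instance $j$* is the base instance with $w(j)$ replaced by $0$. We denote its law by $\Pr^{(j)}$.

We assume that $q(S)\ge1-\eta$ for all lists in these instances. This holds when $\mu=\eta/L$.

Put $\ell=\log\rho$ and $T_0=\lfloor\rho/\mu\rfloor$. Throughout, $\rho$ is sufficiently large in terms of $\eta$. The notation $o(\cdot)$ refers to $\rho\to\infty$, uniformly in $L$, $\mu$ and the display rule. Note that
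$$L\le e^{1/\mu}\qquad\text{and}\qquad\mu\le1/\ell.\tag{4.1}$$

**Proposition 4.3.** Let $n_0=\lfloor(1+12\eta)\ell/\mu\rfloor$. Then $\Pr^{(j)}[N_{T_0+1}(j)\le n_0]=1-o(1)$.

The next two steps take place in instance $j$ and prove this proposition. Set
$$n'=\frac{(1+5\eta)\ell}\mu,\quad n_1=\Big\lceil\frac{(1+10\eta)\ell}\mu\Big\rceil,\quad n_2=\Big\lceil\frac{\ell^2}\mu\Big\rceil,\quad y_0=\eta^2\mu,\quad y_1=(1-2\eta)\mu.$$
Let $\sigma$ be the first step with $N_\sigma(j)=n_1$. Sums from $\sigma$ to $T_0$ are empty if $\sigma>T_0$.

Let the *threshold* $\tau_t$ be the $K$-th largest sample among the items other than $j$. Item $j$ is displayed exactly when $\theta_t(j)>\tau_t$. Also, $\tau_t\le y$ exactly when at least $M$ of the other items have samples of at most $y$.

Item $j$ is never clicked, so for $t\ge\sigma$,
$$\Pr\nolimits_t[\theta_t(j)>y]=(1-y)^{N_t(j)+1}\le e^{-n_1y}.\tag{4.2}$$
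For $y\ge y_0$, this is at most $\rho^{-\eta^2}\le1/4$. It also follows that, for $t\ge\sigma$,
$$p_t(j)\le b_t+a_t+e^{-n_1y_1},\tag{4.3}$$
where
$$b_t=\Pr\nolimits_t[\tau_t\le y_0],\qquad a_t=\mathbb E_t\big[e^{-n_1\tau_t}\mathsf 1\{y_0<\tau_t\le y_1\}\big].$$

### Second step: low thresholds

We first show that no item falls far behind the item that is never clicked.

**Lemma 4.4.** $\Pr^{(j)}[\sigma\le T_0\text{ and }\min_{i\ne j}N_\sigma(i)<n']=o(1)$.

*Proof.* Fix $i\ne j$. If $N_t(i)\le N_t(j)$, then the law $F_i$ of $\theta_t(i)$ stochastically dominates the law $F_j$ of $\theta_t(j)$. Let $f(a,b)$ be the conditional probability that $a$ is among the $K$ largest of $a$, $b$ and the remaining $L-2$ samples. This function is nondecreasing in $a$ and nonincreasing in $b$. Hence
$$\int f\,d(F_i\otimes F_j)\ge\int f\,d(F_j\otimes F_j)\ge\int f\,d(F_j\otimes F_i).$$
That is, $\Pr_t[i\in S_t]\ge\Pr_t[j\in S_t]$, and so $p_t(i)\ge(1-\eta)p_t(j)$.

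Let $Z_t=(1-3\eta)N_t(j)-N_t(i)$. Its increment has absolute value at most $1$ and square at most $I_t(i)+I_t(j)$. When $Z_t>0$, we have $N_t(i)\le N_t(j)$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we then get
$$\mathbb E_te^{\eta(Z_{t+1}-Z_t)}\le1+\eta\big[(1-2\eta)p_t(j)-(1-\eta)p_t(i)\big]\le1.$$
When $Z_t\le0$, we have $e^{\eta Z_{t+1}}\le e^{\eta Z_t}+I_t(j)$. So $e^{\eta Z_t}-N_t(j)$ is a supermartingale. At the stopping time $\min\{\sigma,T_0+1\}$, the expectation of $e^{\eta Z_t}$ is therefore at most $1+n_1$.

If $\sigma\le T_0$ and $N_\sigma(i)<n'$, then $Z_\sigma\ge(1-3\eta)n_1-n'\ge\eta\ell/\mu$. By Markov's inequality, a union bound and (4.1), the probability in the lemma is at most
$$L(1+n_1)e^{-\eta^2\ell/\mu}\le3\ell\,e^{(2-\eta^2\ell)/\mu}=o(1).\qquad\blacksquare$$

**Lemma 4.5.** With probability $1-o(1)$, $\sum_{t=\sigma}^{T_0}b_t\le1/\mu$.

*Proof.* Suppose that $\tau_t\le y_0$ and $\theta_t(j)\le y_0$. Then $\mathcal A_t(y_0)$ holds, and at least $M$ items other than $j$ have samples of at most $y_0$. By independence, (4.2) and Lemma 3.2, for $t\ge\sigma$,
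$$\frac34Mb_t\le\sum_{i\ne j}\Pr\nolimits_t[\mathcal A_t(y_0),\theta_t(i)\le y_0]\le\frac1{1-\eta}\sum_{i\ne j}Q_t(i,y_0)p_t(i).$$
Outside the event of Lemma 4.4, the sum of the $b_t$ is therefore at most
$$Y=\frac2M\sum_{i\ne j}\sum_tQ_t(i,y_0)\mathsf 1\{N_t(i)\ge n'\}\,p_t(i).$$

Apply (3.1) with $J=[\eta\mu,2\eta\mu]$. For $u\le y_0$ and $v\in J$, we have $(v-u)/v\ge1-\eta$ and $w(i)-v\ge(1-3\eta)\mu$. So (3.2) gives
$$\mathbb EQ_{i,n}(y_0)\le\eta\,e^{-(1-4\eta)\mu n}.$$
The sum of these terms over $n\ge n'$ is at most $\rho^{-1-\eta/2}/\mu$. By (2.1), $\mathbb EY\le2\rho^{-\eta/2}/\mu$, and Markov's inequality finishes the proof. $\blacksquare$

### Third step: intermediate thresholds

For intermediate thresholds, we use the fact that a low value of $\tau_t$ helps all items at once. Almost every item benefits much more than $j$ does. These items are thus estimated accurately before $j$ gains many observations.

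Call an item $i\ne j$ *regular* if its tape satisfies
$$G_{i,n}(y)\ge2\ell^3e^{-n_1y}\quad\text{for all }n\le n_2\text{ and }y\in[y_0,y_1],\tag{4.4}$$
$$1-G_{i,n}(y_1)\le\rho^{-3}\quad\text{for all }n\ge n_2.\tag{4.5}$$

**Lemma 4.6.** Each item $i\ne j$ is regular with probability $1-o(1/\rho)$.

The proof is in Appendix B.6.

**Lemma 4.7.** With probability $1-o(1)$, $\sum_{t=\sigma}^{T_0}a_t\le2/\mu$.

*Proof.* Each of the following events has probability $1-o(1)$.

- (i) At most $M/2$ items are irregular. Indeed, their expected number is $o(M)$ by Lemma 4.6.
- (ii) For every $i$, $\sum_{t\le T_0}p_t(i)\mathsf 1\{N_t(i)<n_2\}\le4n_2$. Indeed, the corresponding sum of the $I_t(i)$ is at most $n_2$. By Theorem A.3, the failure probability is at most $Le^{-n_2}$, which is $o(1)$ by (4.1).

Fix $t\ge\sigma$ and $i\ne j$. Replace $\theta_t(i)$ by an independent copy $\theta'$, which leaves the law of the sample vector unchanged. Let $\tau_t$ still denote the threshold of the original vector. If $\theta'>\tau_t$ and $\theta_t(j)\le\tau_t$, then at most $K-1$ samples exceed $\theta'$, so $i$ is displayed under the new vector. These two events are independent given $\tau_t$. Hence (4.2) gives
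$$p_t(i)\ge\tfrac34(1-\eta)\,\mathbb E_t\big[G_t(i,\tau_t)\mathsf 1\{\tau_t>y_0\}\big].$$
If $i$ is regular and $N_t(i)<n_2$, then (4.4) implies $p_t(i)\ge\ell^3a_t$.

Now assume (i) and (ii). Let $\sigma'$ be the last step in $[\sigma,T_0]$ at which some regular item $i$ has fewer than $n_2$ observations. If there is no such step, put $\sigma'=\sigma-1$. The same item $i$ has fewer than $n_2$ observations at all earlier steps, so (ii) gives
$$\sum_{t=\sigma}^{\sigma'}a_t\le4n_2/\ell^3\le1/\mu.$$

Let $t>\sigma'$. By (i), the event $\tau_t\le y_1$ requires at least $M/2$ regular items to have samples of at most $y_1$. By Markov's inequality and (4.5),
$$a_t\le\frac2M\sum_{i\text{ regular}}(1-G_t(i,y_1))\le2\rho^{-2}.$$
The first inequality holds for every possible set of at most $M/2$ excluded items, so it does not matter that regularity depends on the future. These steps contribute at most $2T_0\rho^{-2}\le1/\mu$. $\blacksquare$

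*Proof of Proposition 4.3.* Since $(1+10\eta)(1-2\eta)\ge1$, we have $T_0e^{-n_1y_1}\le1/\mu$. By (4.3) and Lemmas 4.5 and 4.7, $\sum_{t=\sigma}^{T_0}p_t(j)\le4/\mu$ with probability $1-o(1)$. By Theorem A.3, the probability that this holds while $\sum_{t=\sigma}^{T_0}I_t(j)>\eta\ell/\mu$ is at most $e^{(8-\eta\ell)/\mu}=o(1)$. Finally, $n_1+\eta\ell/\mu\le n_0$. $\blacksquare$

### Fourth step: change of measure and conclusion

Let $\mathcal E_j$ be the event that, in the first $T_0$ steps, item $j$ is never clicked, is observed at most $n_0$ times, and is displayed at most $8n_0$ times. The expected number of steps with $j\in S_t$ and $N_t(j)\le n_0$ is at most $(n_0+1)/(1-\eta)\le2n_0$. Markov's inequality and Proposition 4.3 therefore give $\Pr^{(j)}[\mathcal E_j]\ge1/2$.

On $\mathcal E_j$, the likelihood ratio of the base instance to instance $j$ is $(1-\mu)^{N_{T_0+1}(j)}$. Hence, in the base instance,
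$$\Pr[\mathcal E_j]\ge\tfrac12(1-\mu)^{n_0}\ge\tfrac12e^{-(1+\eta)\mu n_0}\ge\tfrac12\rho^{-1-14\eta}.$$
If $K\mu\le1/2$ and $S$ omits $k$ optimal items, then
$$r(S^*)-r(S)=(1-\mu)^{K-k}\big[(1-\nu)^k-(1-\mu)^k\big]\ge\frac{k(\mu-\nu)}2.\tag{4.6}$$

Let $16n_0\le T\le T_0$. On $\mathcal E_j$, item $j$ is omitted in at least $T/2$ of the first $T$ steps. Summing over the $K\ge L/2$ optimal items gives
$$\mathrm{Reg}(T)\ge\frac{\eta\mu}2\cdot\frac L2\cdot\frac{\rho^{-1-14\eta}}2\cdot\frac T2\ge\rho^{-15\eta}M\mu T.\tag{4.7}$$

For $\mu=\eta/L$, the right side is at least $\rho^{-\varepsilon}T/\rho$. In this case $16n_0\le L\ell^2$ and $T_0\ge\rho L$. Since the regret is nondecreasing in $T$, Theorem 4.1 follows. $\blacksquare$

The proof also covers multiple-play TS (Komiyama et al., 2015), in which every displayed item is observed and $r(S)=\sum_{i\in S}w(i)$. In that model, (2.1) and Lemma 3.2 hold with $q\equiv1$, and the inequality in (4.6) holds for every $\mu$. We can thus take $\mu=1/\log L$ and $T=T_0$ in (4.7).

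**Corollary 4.8 (Semi-bandit feedback).** Fix $0<\varepsilon\le1/10$. Let $K=L-1$ and $T=\lfloor L\log L\rfloor$. For all sufficiently large $L$, multiple-play TS has regret at least $L^{1-\varepsilon}$ on an instance with gap $\varepsilon/(16\log L)$.

The regret is nearly linear in $T$, although the algorithm observes all but one of the items at every step.

## 5. Lower bound on regret with short lists

The next bound holds for every $K$, and it is sharp when $K\le L/2$.

**Theorem 5.1.** If $T\ge CL\log(eL/K)$, there is an instance on which CTS satisfies
$$\mathrm{Reg}(T)\ge c\,\frac{L-K}L\sqrt{LT\log(eL/K)}.$$

Together with Theorem 3.1, this shows that the worst-case regret of CTS is $\Theta(\sqrt{LT\log(eL/K)})$ for $K\le L/2$ and $T\ge CL\log^4L$.

### First step: construct the instance

Let $A\ge e$ be a sufficiently large absolute constant. Set
$$\mu=\frac1{4K},\quad\lambda=A\frac LK\log\frac{eL}K,\quad V=\frac T\lambda,\quad\Delta=\sqrt{\mu/V},\quad z=\mu+\Delta.$$
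Assume $T\ge16K\lambda$, so that $\Delta\le\mu/2$. Give the optimal items mean $\mu$ and the others mean $\mu-\Delta$. Then $q(S)\ge1/2$ for every list.

Let $B=\mathbb E\sum_{t\le T}|S_t\setminus S^*|$. By (4.6), $\mathrm{Reg}(T)\ge\Delta B/2$. Since $\Delta=\frac1{2K}\sqrt{AL\log(eL/K)/T}$, it suffices to prove
$$B\ge\frac{MKT}{192AL}.\tag{5.1}$$
This is immediate if $B>KT/16$, so assume $B\le KT/16$.

### Second step: the event $\mathcal A_t(z)$ usually holds

Off $\mathcal A_t(z)$, each of the $K$ displayed items is either suboptimal or an optimal item with a sample above $z$. By Lemma 3.4 and $q\ge1/2$, the expected number of such steps is at most
$$B/K+22\psi(2V)\le T/8$$
when $A$ is large. Let $\Gamma=\sum_{t\le T}\Pr_t[\mathcal A_t(z)]$. Markov's inequality applied to $T-\Gamma$ gives $\Pr[\Gamma\ge T/2]\ge3/4$.

### Third step: conclusion

Fix a suboptimal item $i$. Let $n_*=\lceil V\log\lambda/72\rceil$, which is at most $T/64$ when $A$ is large. Let $D_*=\sum_{n<n_*}Q_{i,n}(z)$.

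If the tape had mean $\mu+2\Delta$, Lemma 3.3 with $\alpha=1/2$ would bound the probability of $D_*>T/64$ by $C\lambda^{-1/2}$. This event depends on $n_*-1$ entries of the tape. The $\chi^2$-divergence of $\mathrm{Bern}(\mu-\Delta)$ from $\mathrm{Bern}(\mu+2\Delta)$ is at most $18/V$. By the Cauchy–Schwarz inequality, under the true mean,
$$\Pr[D_*>T/64]\le C\lambda^{-1/4}(1+18/V)^{(n_*-1)/2}\le C\lambda^{-1/8}\le1/4.$$

Let $\Gamma_i=\sum_{t\le T}\Pr_t[\mathcal A_t(z)]\mathsf 1\{N_t(i)<n_*\}$. By Lemma 3.2 and (2.1), its expectation given the tape of $i$ is at most $2(n_*+D_*)$. Hence $\Pr[\Gamma_i\ge T/2]\le1/4+1/8$.

So $\Gamma>\Gamma_i$ with probability at least $3/8$, and on this event item $i$ is observed at least $n_*$ times. Therefore $B\ge\frac38Mn_*$. Since $\log\lambda\ge\log(eL/K)$, this gives (5.1). $\blacksquare$

## 6. Summary and Future work

We have given a problem-independent regret bound for CTS and shown how far it can be improved. For $K\le L/2$, its leading term is tight up to a constant. For long lists, it is tight at $T\approx L^2/(L-K)$ up to $\rho^{o(1)}$ and logarithmic factors. In particular, CTS is polynomially worse than UCB at that horizon whenever $L-K\le L^{1-\delta}$ for a fixed $\delta>0$.

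Two questions remain. When $L-K=o(L)$ and $T\gg L^2/(L-K)$, our upper and lower bounds differ by a factor of up to about $\sqrt\rho$, and we have not determined the rate. Also, the constant $\rho_0(\varepsilon)$ in our proof is very large, and it would be useful to know at what size the separation becomes visible.

## Appendix A. Useful theorems

The following facts are standard. We write $\mathrm{KL}(a,b)$ for the relative entropy between Bernoulli laws. It satisfies
$$\mathrm{KL}(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}}\qquad\text{and}\qquad\mathrm{KL}(a,b)\ge(\sqrt a-\sqrt b)^2.$$

**Theorem A.1 (Ville and Chernoff).** A nonnegative supermartingale started at $1$ ever reaches $b>0$ with probability at most $1/b$. Apply this to $R_n(a,\mu)$ for a tape of mean $\mu$. For $a\ge\mu$, it gives
$$\Pr[\exists n\ge m:\ s_n\ge an]\le e^{-m\mathrm{KL}(a,\mu)}.$$
For $a\le\mu$, the same bound holds with $s_n\le an$.

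**Theorem A.2 (Beta tails).** We have $G_{i,n}(y)=\Pr[\mathrm{Bin}(n+1,y)\le s_n\mid s_n]$. Consequently, $e^{-n\mathrm{KL}(s_n/n,y)}$ is an upper bound on $G_{i,n}(y)$ when $s_n\le ny$, and on $1-G_{i,n}(y)$ when $s_n\ge ny$.

**Theorem A.3 (Counting observations).** Let $\chi_t\in\{0,1\}$ be determined by the history before step $t$. Then each of
$$\exp\sum_{t\le T}\chi_t\big(I_t(i)-2p_t(i)\big)\qquad\text{and}\qquad\exp\sum_{t\le T}\chi_t\big(\tfrac12p_t(i)-I_t(i)\big)$$
has expectation at most $1$. This follows from $\mathbb E_te^{aI_t(i)}\le\exp((e^a-1)p_t(i))$ with $a=\pm1$.

## Appendix B. Proofs of main results

### B.1 Proof of Lemma 3.2

Let $\mathcal A'$ be the event that fewer than $K$ items other than $i$ have samples above $y$. Let $S'$ consist of the $K-1$ items other than $i$ with the largest samples. Both are independent of $\theta_t(i)$. Put
$$\pi=\mathbb E_t\Big[\mathsf 1\{\mathcal A'\}\prod_{l\in S'}(1-w(l))\Big].$$
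On $\mathcal A'\cap\{\theta_t(i)>y\}$, the displayed set is $S'\cup\{i\}$. Hence $p_t(i)\ge G_t(i,y)\pi$ under any display rule.

We always have $\mathcal A_t(y)\subset\mathcal A'$ and $S'\subset S_t$, so $q(S_t)\le\prod_{l\in S'}(1-w(l))$. The two expectations in the lemma are therefore at most $\pi$ and $(1-G_t(i,y))\pi$, respectively. For semi-bandit feedback, replace the products by $1$. $\blacksquare$

### B.2 Proof of Lemma 3.3

Write $\mu=w(i)$, $x=\mu-y$ and $J=[\mu-x/2,\mu]$. For each integer $k\ge0$ with $2^kx<\mu$, let
$$J_k=\{u\in[0,y]:2^kx\le\mu-u<2^{k+1}x\},$$
and let $Y_{k,n}$ be the average of $R_n$ over $J_k\times J$. Then $Y_{k,0}=1$. By (3.1),
$$D\le\sum_k2^{k+1}\sum_nY_{k,n}.$$

Given the first $n$ entries of the tape, $Y_{k,n+1}/Y_{k,n}$ takes a value $a$ with probability $\mu$ and a value $b$ otherwise. Here $a$ and $b$ are averages of $u/v$ and $(1-u)/(1-v)$, with the same weights. Since $u\le v\le\mu$, (3.2) gives $\mu a+(1-\mu)b\le1$. So $Y_{k,n}$ is a supermartingale.

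Also $v-u\ge2^{k-1}x$, so $a\le1-2^{k-1}x/\mu$. It follows that
$$\mu(1-\sqrt a)^2\ge1/B_k,\qquad\text{where }B_k=16\cdot4^{-k}\mu/x^2\ge1.$$
The weighted AM–GM inequality gives, for all $s\ge0$,
$$s^{1-\alpha}\le(1-2\alpha)s+2\alpha\sqrt s=(1-\alpha)s+\alpha-\alpha(1-\sqrt s)^2.$$
Hence $\mu a^{1-\alpha}+(1-\mu)b^{1-\alpha}\le1-\alpha/B_k$, and so $\mathbb EY_{k,n}^{1-\alpha}\le e^{-\alpha n/B_k}$.

Split the indices $n$ into consecutive blocks of length $\lceil B_k\rceil\le2B_k$, numbered $m=0,1,\dots$. Condition on the start of block $m$, and use Jensen's inequality and the supermartingale property. This gives
$$\mathbb E\Big(\sum_{n\in\text{block }m}Y_{k,n}\Big)^{1-\alpha}\le(2B_k)^{1-\alpha}e^{-\alpha m}.$$
By the subadditivity of $s\mapsto s^{1-\alpha}$,
$$\mathbb ED^{1-\alpha}\le\frac2\alpha\sum_{k\ge0}(64\cdot2^{-k}V)^{1-\alpha}\le\frac{CV^{1-\alpha}}\alpha.$$
For the second claim, use $\min\{D,T\}\le T^\alpha D^{1-\alpha}$ with $\alpha=1/(2\log(e+T/V))$. $\blacksquare$

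### B.3 Proof of Lemma 3.4

Let $m=\lceil8\psi(V)\rceil$. The expectation in the lemma is at most $m+T\,\mathbb E\sup_{n\ge m}G_{i,n}(z)$. By Theorem A.1, except with probability $e^{-m/(8V)}$, we have $s_n/n\le z-x/2$ for all $n\ge m$. In that case, Theorem A.2 bounds the supremum by $e^{-m/(8V)}$. The total is at most $m+2V$, which is at most $11\psi(V)$ because $V\ge1$. $\blacksquare$

### B.4 Proof of Lemma 3.5

By continuity, assume that all $w(i)<1$. Assume also that $S\ne S^*$ as sets. Let $a=1-\min_{i\in S}w(i)$ and $b=1-w(K)$, so that $1-r(S)=aq(S)$. Pair $S\setminus S^*$ with $S^*\setminus S$. Then
$$r(S^*)-r(S)=aq(S)\Big[1-\prod_{(i,j)}\frac{1-w(j)}{1-w(i)}\Big]\le aq(S)\min\Big\{1,\frac{g(S)}b\Big\}.$$
If $a\le2b$, the second entry of the minimum gives the claim. Otherwise $g(S)\ge a-b>a/2$, and the first entry gives the claim. $\blacksquare$

### B.5 Proof of Proposition 4.2

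Except with probability $2LTe^{-\beta}=1/T$, every tape satisfies $n\mathrm{KL}(s_n/n,w(i))\le\beta$ for all $n\le T$. The exceptional event adds at most $1$ to the regret. Outside it, $U_t(i)\ge w(i)$, and for $N_t(i)\ge1$,
$$\sqrt{U_t(i)}\le\sqrt{w(i)}+2\sqrt{\beta/N_t(i)}.$$
Suppose that a suboptimal item $i$ is displayed and an optimal item $j$ is not. Then $w(j)\le U_t(j)\le U_t(i)$. With $\bar w=w(K)$, it follows that
$$w(j)-w(i)\le C\Big(\sqrt{\frac{\bar w\beta}{N_t(i)+1}}+\frac\beta{N_t(i)+1}\Big).$$

A list containing a suboptimal item also contains at least $K-M\ge L/3$ optimal items. For such a list, $\bar wq(S)\le\bar w(1-\bar w)^{K-M}\le3/L$. By (2.1),
$$\mathbb E\sum_{t\le T}\frac{q(S_t)\mathsf 1\{i\in S_t\}}{N_t(i)+1}\le\log(eT).$$
Lemma 3.5 and the Cauchy–Schwarz inequality now give
$$\mathrm{Reg}(T)\le1+CM\Big(\sqrt{\beta T\log(eT)/L}+\beta\log(eT)\Big),$$
which proves the first claim.

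Now consider the instance of Theorem 4.1. Outside the exceptional event, a suboptimal item $i$ is displayed only while
$$N_t(i)\le\frac{4\beta}{(\sqrt\mu-\sqrt\nu)^2}\le\frac{16\beta}{\eta^2\mu}.$$
By Lemma 3.5 and (2.1), the regret is at most $1+2M\eta\mu\,\big(16\beta/(\eta^2\mu)+1\big)\le CM\beta/\eta$. $\blacksquare$

### B.6 Proof of Lemma 4.6

Write $w=w(i)\in\{\nu,\mu\}$.

**Condition (4.4).** Consider the grid $u_k=k/n_2$ for $1\le k\le\lceil wn_2\rceil$. It has at most $\ell^2+2$ points, all at most $1/2$. For $n\le n_2$ and $u\in[u_k-1/n_2,u_k]$,
$$R_n(u,w)\le(1+2/n_2)^nR_n(u_k,w)\le e^2R_n(u_k,w).$$
Each $R_n(u_k,w)$ is a martingale with mean one. By Theorem A.1, except with probability $e^2(\ell^2+2)/(\rho\ell^3)=o(1/\rho)$,
$$R_n(u,w)\le\rho\ell^3\qquad\text{for all }u\le w\text{ and }n\le n_2.$$

Assume that this holds. Let $y\in[y_0,y_1]$ and $J=[y,y+\mu/\ell]$. This interval lies below $w$ once $\ell\ge1/\eta$. For $0<u\le y$ and $v\in J$, put
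$$\zeta=\frac{v-u}{w-u}\le\frac v\nu\le1.$$
The function $\log R_n(\cdot,w)$ is concave and vanishes at $w$. Hence $R_n(v,w)\ge R_n(u,w)^{1-\zeta}$, and
$$R_n(u,v)\le R_n(u,w)^\zeta\le\ell^3\rho^{v/\nu}\le e^2\ell^3\rho^{y/\nu}.$$
By (3.1), $Q_{i,n}(y)\le e^2\ell^4\rho^{y/\nu}$. Since $1/\nu\le(1+2\eta)/\mu$ and $y\ge\eta^2\mu$, for large $\rho$ we obtain
$$G_{i,n}(y)\ge\ell^{-5}\rho^{-(1+2\eta)y/\mu}\ge\ell^{-5}\rho^{8\eta^3}e^{-n_1y}\ge2\ell^3e^{-n_1y}.$$

**Condition (4.5).** Let $a=(1-3\eta/2)\mu$. Both $\mathrm{KL}(a,w)$ and $\mathrm{KL}(a,y_1)$ are at least $\eta^2\mu/8$. By Theorem A.1, except with probability $e^{-\eta^2\ell^2/8}\le\rho^{-3}$, we have $s_n>an$ for all $n\ge n_2$. In that case, Theorem A.2 gives $1-G_{i,n}(y_1)\le e^{-\eta^2\ell^2/8}\le\rho^{-3}$ for all $n\ge n_2$. $\blacksquare$
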